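# A Minimum Number of Patterns for Block-to-Global Retrieval in Smooth Metric Neural Networks

Claude

*Autonomous unpublished manuscript*

An attractor network may be stimulated with blocks that carry alternately a stored pattern and its negative. We prove that converting such blocks into the full pattern requires a *minimum* number of stored patterns. The networks are Hebbian rings with a smooth, strictly log-concave profile of local links and a fraction $0<\omega<1/2$ of random links. The size tends to infinity first, then the connectivity $\gamma$ tends to zero, and the number of patterns satisfies $2\le P\le\gamma^{-o(1)}$. For noisy blocks with zero mean global overlap there is a sharp transition at $P_c=4\ln(1/\gamma)\ln\ln(1/\gamma)$. Above it, the network retrieves the stimulated pattern, up to sign. Below it, the network retrieves another stored pattern, although all other patterns are independent of the stimulus. Noiseless blocks lead to a wrong pattern throughout this range of $P$.

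## I. INTRODUCTION

Retrieval in attractor neural networks is usually limited from above: a stimulus is completed unless too many patterns are stored. For diluted topologies, rigorous results of this kind concern stimuli which are globally close to a pattern [1],[2].

Dominguez, Koroutchev, Serrano and Rodríguez [3] considered a different stimulus on a small-world ring (see also [4]). It consists of blocks whose overlaps with one pattern alternate in sign, so that the global overlap vanishes. In their theory the blocks are stable at small load. In their simulations, blocks that lose stability can be converted into the full pattern. Their equations cannot produce this conversion from zero global overlap. They ascribed it to corrections of order $1/\sqrt K$, where $K$ is the degree, and left the theory of these corrections open.

This leaves two questions. What do the $1/\sqrt K$ corrections do to balanced blocks? And when the blocks disappear, must the network retrieve the pattern they were made of?

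Related work has treated domains in networks with restricted range [5], equilibrium overlap profiles in the Kac–Hopfield chain [6], and the equilibrium competition of short and long links [7]. On small worlds, mixture states [8] and pinned ferromagnetic interfaces [9] have been observed. To our knowledge, none of these studies determines which memory emerges from balanced blocks.

We answer both questions in the limit of large $K$ followed by small connectivity, with vanishing load $P/K$ and randomness below $1/2$. The local links have a smooth profile, which can be arbitrarily close to the nearest-neighbor ring of [3]. In this limit the blocks are unstable, and the instability has the same rate in the direction of *every* stored pattern. The other patterns receive the larger initial push, so one of them wins if they are few. If they are many, they delay one another and the stimulated pattern wins. Thus the conversion found in [3] cannot be extended to all small loads, and we find exactly how many patterns it needs, to leading order.

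## II. THE TOPOLOGY AND THE STIMULUS

The network stores $P=n+1\ge2$ patterns $\xi^0,\dots,\xi^n$, with independent unbiased entries $\pm1$. We call $\xi^0$ the *target* and the others its *rivals*. The neurons $\sigma_i=\pm1$ evolve in parallel,
$$\sigma_i^{t+1}=\operatorname{sign}\sum_{j=1}^N C_{ij}W_{ij}\sigma_j^t,\qquad W_{ij}=\sum_{\mu=0}^n\xi_i^\mu\xi_j^\mu, \tag{1}$$
with any rule for ties. The global overlaps are $m_\mu^t=N^{-1}\sum_i\xi_i^\mu\sigma_i^t$.

A *profile* is an even $C^\infty$ function $g:\mathbb R\to[0,1)$ which is positive exactly on $(-1,1)$ and satisfies $(\ln g)''<0$ there. Given the *connectivity* $\gamma$ and the *randomness* $\omega$, put $K=\gamma N$ and $R=(1-\omega)K/\int g$. Neuron $i$ sits at $x_i=(i-\frac12)/R$ on a circle of length $N/R$. The matrix $C$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
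$$p_{ij}=g(x_i-x_j)+\omega\gamma. \tag{2}$$
The mean degree is asymptotically $K$, and a fraction $\omega$ of it comes from random links. For example, $g(x)=\exp[-\theta/(1-x^2)]$ with small $\theta>0$ gives the nearest-neighbor ring with an arbitrarily small fraction of its local links deleted.

The ring is divided into an even number $b$ of equal blocks, on which $y_i=\pm1$ alternates. The stimulus is $\sigma_i^0=\xi_i^0s_i^0$. The signs $s_i^0$ are independent of each other and of the network, with means
$$\mathbb E s_i^0=\delta y_i+\beta/\sqrt K. \tag{3}$$
Here $0<\delta\le1$ is the block overlap. The parameter $\beta\ge0$ allows a global bias toward the target, and $\beta=0$ if $\delta=1$. The balanced blocks of [3] have $\beta=0$.

Throughout, $g$, $b$, $\delta$ and $0<\omega<1/2$ are fixed. The numbers $P$ and $\beta$ may depend on $\gamma$ but not on $N$, and
$$\ln P=o(\ln(1/\gamma)). \tag{4}$$
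We say that the network *retrieves the target* if, for every $\theta>0$,
$$\lim_{\gamma\to0}\ \liminf_{N\to\infty}\ \Pr\big[\text{for one choice of sign, }\pm m_0^t\ge1-\theta\text{ for all large }t\big]=1 .$$
It *retrieves a rival* if the same holds with $m_0^t$ replaced by $m_\mu^t$, for some $\mu\ge1$ that may depend on the realization.

## III. FALSE AND TRUE RETRIEVAL PHASES

For a vector $M=(M_1,\dots,M_n)$, labelled so that $|M_1|$ is largest, define
$$I(M)=|M_1|\prod_{\nu=2}^n\sqrt{1-M_\nu^2/M_1^2}. \tag{5}$$
Let $\Lambda=I(Z)$, where $Z$ is a standard Gaussian vector in $\mathbb R^n$. It measures the strength of the rivals after they have competed. The strength of the stimulus is
$$S=\gamma\big(\beta+\sqrt{1-\delta^2}\big).$$

**Theorem.** *Under the assumptions of Section II:*

*(a) If $S/\Lambda\to0$ in probability as $\gamma\to0$, the network retrieves a rival.*

*(b) If $S/\Lambda\to\infty$ in probability, it retrieves the target.*

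By symmetry, all rivals are equally likely in (a).

**Corollary.** *Under the same assumptions, let $P_c=4\ln(1/\gamma)\ln\ln(1/\gamma)$ and fix $\theta>0$.*

*(i) For noisy balanced blocks ($\delta<1$, $\beta=0$), the network retrieves a rival if $P\le(1-\theta)P_c$, and the target if $P\ge(1+\theta)P_c$.*

*(ii) For noiseless blocks ($\delta=1$), it retrieves a rival.*

*(iii) For fixed $P$ and $\delta<1$, it retrieves a rival if $\gamma\beta\to0$, and the target if $\gamma\beta\to\infty$.*

By (iii), the global overlap needed at fixed $P$ has order $1/(\gamma\sqrt K)$. This is $\gamma^{-3/2}$ times the chance overlap $N^{-1/2}$ of the stimulus with a rival.

*Proof of the Corollary.* Since $0<\Lambda<\infty$, parts (ii) and (iii) are immediate, and so is (i) for bounded $n$. It remains to show that
$$-\ln\Lambda=(1+o(1))\frac n{4\ln n}$$
in probability as $n\to\infty$.

With probability tending to one, $Z_1^2\sim2\ln n$ and $\sum Z_\nu^2\sim n$. Also $1-Z_\nu^2/Z_1^2\ge n^{-3}$ for all $\nu\ge2$, by a union bound over pairs, because a ratio of two independent Gaussians has bounded density. For fixed small $\theta'$, the Gaussian tail and Markov's inequality show that at most $n^{1-\theta'/2}$ indices have $Z_\nu^2>\theta'Z_1^2$. These contribute $O(n^{1-\theta'/2}\ln n)$ to $-\ln\Lambda$. The others contribute $(1+O(\theta'))n/(4\ln n)$. Let $\theta'\to0$. ∎

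To prove the Theorem we first analyze a deterministic map for the walls between blocks. We then show that the finite network follows this map, and compute its initial condition.

**The wall map.** Put $s_i=\xi_i^0\sigma_i$, and call $\eta_i=(\xi_i^0\xi_i^\mu)_{\mu=0}^n$ the *type* of neuron $i$. A type has the form $\eta=(1,\eta^1,\dots,\eta^n)$. Brackets denote the uniform average over types, and
$$\Pi f(\eta)=\sum_{\mu=0}^n\eta^\mu\langle\eta^\mu f\rangle$$
is the orthogonal projection onto affine functions. In the maximum norm, $\|\Pi f\|\le\sqrt P\,\|f\|$. For vectors, $|\cdot|$ is the Euclidean norm. Define
$$\varphi=\frac g{\int g},\quad \Phi(x)=\int_0^x\varphi,\quad \kappa=\frac\omega{1-\omega},\quad \ell=\frac N{bR},\quad \lambda=\frac\kappa\ell,\quad \epsilon=\frac\lambda{\varphi(0)}=\frac{\omega\gamma b}{g(0)}.$$
The dynamics is $s_i^{t+1}=\operatorname{sign}h_i(s^t)$, where
$$h_i(s)=\frac1{(1-\omega)K}\sum_jC_{ij}\,(\eta_i\cdot\eta_j)\,s_j .$$
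Replacing $C$ by $p$ gives the value at $(x_i,\eta_i)$ of the smooth field
$$\bar h(x,\eta;s)=\frac1R\sum_jQ(x-x_j)\,(\eta\cdot\eta_j)\,s_j,\qquad Q=\varphi+\frac\kappa{b\ell}. \tag{6}$$

As in Amari's treatment of neural fields [10], we follow the zeros of the field. Around the $k$th block boundary $x=k\ell$, use the coordinate $u=\pm(x-k\ell)\in[-\ell/2,\ell/2]$, oriented so that $y=\operatorname{sign}u$. A *wall state* has the form $s=\operatorname{sign}(u+a_k(\eta))$, with $\|a_k\|\le\ell/2-1$. So each type has its own wall. When types are equidistributed, the field (6) of this state is
$$2\,\Pi[\Phi(u+a_k)+\lambda\bar a](\eta), \tag{7}$$
where $\bar a$ is the average over $k$. If (7) has a unique zero $u=-a_k'(\eta)$, with positive slope, the next state is the wall state $a'=F(a)$. The map $F$ preserves states with all $a_k$ equal, and on them it is given by
$$\Pi\big[\Phi(z-a)-\lambda a\big](\eta)=0\quad\text{at }z=a'(\eta). \tag{8}$$

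The projection $\Pi$ fixes every function $A$ of $\eta^1$ alone. For these, $F$ acts on each value separately, by
$$G(A)=A+V(A),\qquad V(A)=\Phi^{-1}(\lambda A).$$
For $|A|\le\ell/2$ we have $|V|\le v_*=\Phi^{-1}(\kappa/2)<1$, because $\omega<1/2$. The map $G$ is odd, and
$$1+\epsilon\le G'(A)=1+\frac\lambda{\varphi(V(A))}\le1+\epsilon+O(\epsilon^2|A|). \tag{9}$$

Call $a$ *admissible* if $\|a\|\le\ell/2-2$ and $a$ is within $\epsilon^{1/4}$ of a function $A$ of $\eta^1$. By (4), its field is then $C^1$-close to $2[\Phi(u+A)+\lambda A]$. Hence, for small $\gamma$, the field has a unique zero with slope bounded below. So $F$ is defined and smooth near the compact set of admissible states.

Put $\Delta=(P\ln(1/\epsilon))^{-3}$. For $\Gamma=(\Gamma_0,\dots,\Gamma_n)$, write $I(\Gamma)=I(\Gamma_1,\dots,\Gamma_n)$.

**Proposition.** *Let $\gamma$ be small. Suppose that $\Gamma_1>0$, that $1-\Gamma_\nu^2/\Gamma_1^2\ge\Delta$ for $\nu\ge2$, and that $0<\rho|\Gamma|\le\epsilon$. The orbit of (8) from $a=\rho\,\eta\cdot\Gamma$ is admissible up to a time*
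$$T\le\log_{1+\epsilon}\frac1{\rho I(\Gamma)}+O\big(\epsilon^{-1}\ln(1/\epsilon)\big),$$
*at which the following holds uniformly as $\gamma\to0$.*

*(a) If $|\Gamma_0|/I(\Gamma)\to0$, then $2\langle\eta^1a\rangle/\ell\to1$.*

*(b) If $|\Gamma_0|/I(\Gamma)\to\infty$, then $2|\langle a\rangle|/\ell\to1$.*

*Proof.* Constants are independent of $\gamma$ and $P$. The symbol $\tilde O$ allows an additional fixed power of $P\ln(1/\epsilon)$, which is $\epsilon^{-o(1)}$. A prime on a state variable denotes its next value. Write
$$X=\langle a\rangle,\qquad M_\mu=\langle\eta^\mu a\rangle\ \ (\mu\ge1),\qquad r=|M|,\qquad l=\sum_{\mu\ge1}\eta^\mu M_\mu,\qquad v=V(X).$$
The *narrow stage* lasts until $r\ge\epsilon^{0.4}$ or $|X|\ge\ell/2-4$.

*Step 1: equations for a narrow wall.* Let $f=a-X=f_o+f_e$, where $f_o$ and $f_e$ are odd and even under reversal of all of $\eta^1,\dots,\eta^n$. Then $\Pi f_o=l$ and $\Pi f_e=0$. Put $c_2=\varphi'(v)/(2\varphi(v))$ and $c_3=\varphi''(v)/(6\varphi(v))$. We claim that in the narrow stage
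$$f_o=l+\tilde O(r^3),\qquad f_e=c_2(l^2-r^2)+\tilde O\big(r^2(r^2+\epsilon)\big),\qquad f_e=\tilde O(|v|r^2), \tag{10}$$
and that
$$X'=G(X)+\tilde O(|v|r^2), \tag{11}$$
$$M_\mu'=M_\mu\Big[G'(X)-c(v)\sum_{\nu\ne\mu}M_\nu^2\Big]+\tilde O\big(r^3(r^2+\epsilon)\big). \tag{12}$$
Here $c(v)=-(\ln\varphi)''(v)$ lies between positive constants. Equation (12) is the competition equation of Haken's synergetic computer [11], without its saturation term.

The relations (10) hold initially, since $f=l$ and $c_2=O(|v|)=O(\epsilon)$. They imply admissibility. Assume them at some time, and write $a'=X+v+\mathcal F$. By (8), $z=\mathcal F(\eta)$ solves
$$\Pi[\Phi(v+z-f)](\eta)=\Phi(v)+\lambda\,\Pi f(\eta). \tag{13}$$
Regard $v$, $\lambda$ and $f$ as independent variables. The $z$-derivative of the left side is $\varphi(v)+o(1)$. By implicit differentiation, all derivatives of $\mathcal F$ of any fixed order are $\tilde O(1)$. The linear term in $f$ is $(1+\lambda/\varphi(v))\,l$. In the higher Taylor coefficients we may set $\lambda=0$, at the cost $\tilde O(\epsilon)$.

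For $\lambda=0$, the expansion of (13) through third order is
$$z-l+c_2(z^2-2zl+\Pi f^2)+c_3(z^3-3z^2l+3z\,\Pi f^2-\Pi f^3)=0 .$$
Insert $f=l+c_2(l^2-r^2)$ and put $D=\Pi(l^3-r^2l)$. Through third order in $r$, we have $z^2-2zl=-l^2$ and $\Pi f^2=r^2+2c_2D$. Therefore
$$z=l+c_2(l^2-r^2)-2c_2^2D+c_3(2l^3-3r^2l+\Pi l^3). \tag{14}$$
The cubic terms project to $(3c_3-2c_2^2)D$. Moreover,
$$\langle\eta^\mu D\rangle=2M_\mu(r^2-M_\mu^2),\qquad 4c_2^2-6c_3=c(v).$$

The map $f\mapsto\mathcal F$ commutes with reversal. So the odd part $\mathcal F_o$ contains only Taylor terms with an odd number of factors $f_o$, and $\mathcal F_e$ only those with an even number. Since $f_o=\tilde O(r)$ and $f_e=\tilde O(r^2)$, the remainder of (14), with the exact linear term restored, is $\tilde O(r^3(r^2+\epsilon))$ in the odd part. It is $\tilde O(r^2(r^2+\epsilon))$ in the even part. This proves (12).

Since $\Phi$ is odd, the substitution $(v,f_e)\to(-v,-f_e)$ changes the sign of $\mathcal F_e$. Hence $\mathcal F_e$ vanishes at $v=0$, $f_e=0$. It also has no term linear in $f$, so
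$$\|\mathcal F_e\|\le\tilde O(|v|r^2)+\tilde O(r)\|f_e\|. \tag{15}$$
This gives (11), and in particular $|v'|\ge|v|$.

Finally, $f_o'=\mathcal F_o$ and $f_e'=\mathcal F_e-\langle\mathcal F_e\rangle$, while $l'-l=\tilde O(r(r^2+\epsilon))$ and $v'-v=O(\epsilon)$. So (10) holds at the next time. Its constants do not accumulate. The first relation at the next time uses only the crude bounds $\|f_o\|\le2\sqrt P\,r$ and $\|f_e\|=O(Pr^2)$. The second uses only these and the first. In the third, the old constant is multiplied by $\tilde O(r)=o(1)$, by (15).

*Step 2: competition of the rivals.* Put $q_\nu=M_\nu/M_1$ for $\nu\ge2$. Introduce a clock $\tau$, starting at zero, with increments $d\tau=c(v)M_1^2$. While $1-q_\nu^2\ge\Delta$ for all $\nu\ge2$, Eq. (12) gives
$$\ln\frac{M_1'}{M_1}=\ln G'(X)-d\tau\Big[\sum_{\nu\ge2}q_\nu^2+\tilde O(\epsilon^{0.8})\Big],\qquad q_\nu'=q_\nu-d\tau\big[q_\nu(1-q_\nu^2)+\tilde O(\epsilon^{0.8})\big]. \tag{16}$$
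Thus $|q_\nu'|\le(1-\Delta\,d\tau)|q_\nu|+d\tau\,\tilde O(\epsilon^{0.8})$. The gap $\Delta$ is therefore preserved, and
$$|q_\nu|\le e^{-\Delta\tau}+\tilde O(\epsilon^{0.8}). \tag{17}$$
By (16), the increment of $\frac12\ln(1-q_\nu^2)$ is $d\tau[q_\nu^2+\tilde O(\epsilon^{0.8})]$. The competition terms consequently cancel in (5):
$$\ln\frac{I(M')}{I(M)}=\ln G'(X)+d\tau\,\tilde O(\epsilon^{0.8}). \tag{18}$$

Let $\tau_*=\Delta^{-1}\ln(1/\epsilon)=\tilde O(1)$. Once $\tau\ge\tau_*$, Eqs. (16) and (17) give $M_1'\ge(1+\epsilon/2)M_1$. Summing a geometric series shows that $\tau=O(\epsilon^{-0.2})$ throughout the narrow stage. The errors in (18) therefore add up to $o(1)$. In particular, $I(M)\ge\frac12\rho I(\Gamma)(1+\epsilon)^t$ at time $t$. Since $I(M)\le r$, the stage ends by time $\log_{1+\epsilon}[1/(\rho I(\Gamma))]$.

If $X$ is initially zero, it stays zero. Otherwise, (9) and (11) give
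$$\ln(X'/X)=\ln G'(X)+O(\epsilon^2|X|)+\tilde O(\epsilon r^2).$$
Here $|X|$ grows at least by the factor $1+\epsilon/2$, so $\sum\epsilon^2|X|=O(\epsilon\ell)=O(1)$. Also $\sum\epsilon r^2=\tilde O(\epsilon^{0.8})$. Comparing with (18), we obtain, up to constant factors,
$$|X|/I(M)\asymp|\Gamma_0|/I(\Gamma). \tag{19}$$

Suppose the stage ends with $|X|\ge\ell/2-4$. By (19) this is impossible in case (a), and in case (b) we are done.

Otherwise it ends with $r\sim\epsilon^{0.4}$, so that $M_1\ge\epsilon^{0.4}/\sqrt P$. As $M_1$ grows at most by a factor $1+O(\epsilon)$ per step, it exceeded half of this value for the last $\Omega(1/\epsilon)$ steps. Hence $\tau=\Omega(\epsilon^{-0.2}/P)\ge\tau_*$. By (10) and (17),
$$a=X+\eta^1M_1+\tilde O(\epsilon^{1.2}),\qquad I(M)\sim M_1\sim\epsilon^{0.4}. \tag{20}$$

*Step 3: the wall splits in two.* We continue until $|X|+M_1\ge\ell/2-4$. Put
$$A_\pm=X\pm M_1,\qquad v_\pm=V(A_\pm),\qquad d=2M_1,\qquad \hat d=\min(d,2).$$
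Now let $f=a-X-\eta^1M_1$, so that $\langle f\mid\eta^1\rangle=0$. Let $\hat\eta=(\eta^2,\dots,\eta^n)$ and $w_\pm=\langle\hat\eta f\mid\eta^1=\pm1\rangle$. For $\eta^1=\pm1$, Eq. (8) reads
$$\Phi(z-A_\pm)-\lambda A_\pm=\tfrac12\,\hat\eta\cdot\sum_{j=\pm}[\varphi(z-A_j)+\lambda]\,w_j+\tilde O(\|f\|^2).$$
Its solution is
$$a'=G(A_\pm)+\hat\eta\cdot\big[\tfrac12(w_\pm+\pi_\pm w_\mp)+O(\epsilon)(w_++w_-)\big]+\tilde O(\|f\|^2),\qquad \pi_\pm=\frac{\varphi(v_\pm\pm d)}{\varphi(v_\pm)}. \tag{21}$$

Let $\vartheta=\exp[(\ln\varphi)'(v_+)\hat d]$, which lies between positive constants. The function $\ln\varphi$ is concave, and its second derivative is bounded away from zero on a neighborhood of $[-v_*,v_*]$. Compare it with its tangents at $v_\pm$, and use $(\ln\varphi)'(v_-)\ge(\ln\varphi)'(v_+)$. For some constant $c_0>0$ this gives
$$\pi_\pm\le\vartheta^{\pm1}(1-2c_0\hat d^2).$$
For $d\ge2$ both $\pi_\pm$ vanish. In the norm $\|w\|_*=\max(|w_+|,\vartheta|w_-|)$, the map $w_\pm\mapsto\frac12(w_\pm+\pi_\pm w_\mp)$ therefore contracts by $1-c_0\hat d^2$.

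We claim that
$$d\ge\epsilon^{0.4},\qquad \|w\|_*\le\epsilon^{1.1},\qquad \|f\|=O(\sqrt P\,\epsilon^{1.1})$$
at all times of this stage. These bounds hold initially by (20). Given them, (21) yields
$$A_\pm'=G(A_\pm)+\tilde O(\epsilon^{2.2}). \tag{22}$$
So $d$ increases, and $\vartheta$ changes by a factor $1+O(\epsilon)$. In the new norm,
$$\|w'\|_*\le\big(1-c_0\epsilon^{0.8}+O(\epsilon)\big)\epsilon^{1.1}+\tilde O(\epsilon^{2.2})\le\epsilon^{1.1}.$$
The bound on $f'$ follows from (21), which proves the claim. Each wall moves by less than one unit per step, so the orbit remains admissible.

By (9), (22) and the oddness of $G$, each of $X$ and $M_1$ is multiplied at every step by a factor between $1+\epsilon$ and $1+\epsilon+O(\epsilon^2(|X|+M_1))$. There is also an additive error $\tilde O(\epsilon^{2.2})$. Hence the stage lasts $O(\epsilon^{-1}\ln(1/\epsilon))$ steps, and $\sum\epsilon^2(|X|+M_1)=O(1)$ as before. The ratio $|X|/M_1$ thus changes by at most a bounded factor and an additive $o(1)$.

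By (19) and (20), this ratio tends to zero in case (a) and to infinity in case (b). At the final time $|X|+M_1=\ell/2+O(1)$, which proves the Proposition. ∎

**Proof of the Theorem.** We now fix a small $\gamma$ and let $N\to\infty$. Unless stated otherwise, constants may depend on $\gamma$, $P$ and $\beta$. The random estimates below hold with probability tending to one.

By Hoeffding's inequality, the types are equidistributed:
$$\text{every arc of }j\text{ neurons contains }2^{-n}j+O(\sqrt j\ln N)\text{ of each type.} \tag{23}$$
A symmetric $j\times j$ matrix whose entries on and above the diagonal are independent, centered and bounded has operator norm $O(\sqrt j)$, with probability tending to one [12]. This applies to $C-p$, whose diagonal changes the norm by at most one. Hence, simultaneously for all configurations $s$,
$$\sum_i\big(h_i(s)-\bar h(x_i,\eta_i;s)\big)^2=O(1). \tag{24}$$
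We convert such bounds into numbers of wrong signs, in the spirit of [1]. For any numbers $U_i,e_i$ and any $\zeta>0$, the signs of $U_i$ and $U_i+e_i$ differ for at most
$$\#\{i:|U_i|\le\zeta\}+\zeta^{-2}\sum_ie_i^2 \tag{25}$$
indices.

*Step 1: the fluctuations displace the walls.* Let $\mathcal B_k$ be the band of neurons with $|u_i|\le N^{-0.3}$ at the $k$th boundary, and let $\mathcal B$ be the union of the bands. Define the vectors
$$\chi_k=\frac1{2\varphi(0)R}\sum_jQ(k\ell-x_j)\,\eta_jy_j,\qquad \chi_k^0=\frac1{2\varphi(0)\delta R}\sum_jQ(k\ell-x_j)\,\eta_js_j^0,$$
$$D_k^t=\frac1{2R}\sum_{j\in\mathcal B_k}\eta_j(s_j^t-y_j).$$
The first two are $O(N^{-1/2}\ln N)$. Put $Y_k^0=\chi_k^0$, and $Y_k^t=\chi_k+D_k^t+\epsilon\bar D^t$ for $t\ge1$.

We claim the following, as long as all $|Y_k^t|$ have stayed below $c_1N^{-0.3}$, for a small constant $c_1$. The configuration $s^{t+1}$ equals $y$ outside $\mathcal B$. It differs from the wall state $a_k=\eta\cdot Y_k^t$ at $O(\sqrt N\ln N)$ neurons. Moreover,
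$$D_k^{t+1}=Y_k^t+O(N^{-8/15}). \tag{26}$$

To prove this, let $(s^*,\delta^*)$ be $(s^0,\delta)$ for $t=0$ and $(y,1)$ for $t\ge1$. By induction, $s^t=s^*$ outside $\mathcal B$. Hoeffding's inequality on a fine grid shows that $\bar h(x,\eta;s^*)-2\delta^*\Phi(u)$ and its $x$-derivative are $O(N^{-1/2}\ln N)$. So are all the differences $h_i(s^*)-\bar h(x_i,\eta_i;s^*)$.

Outside $\mathcal B$ we therefore have $y_ih_i(s^*)=\Omega(N^{-0.3})$. The configuration $s^t$ differs from $s^*$ at $O(c_1N^{0.7})$ neurons, which changes each field by $O(c_1N^{-0.3})$. For small $c_1$, this gives $s^{t+1}=y$ outside $\mathcal B$.

Inside $\mathcal B_k$, expand $\varphi$ and $\Phi$ at zero. We get
$$\frac{h_i(s^t)}{2\varphi(0)\delta^*}=u_i+\eta_i\cdot Y_k^t+z_i+e_i,\qquad z_i=\frac{\sum_{j\notin\mathcal B}(C_{ij}-p_{ij})(\eta_i\cdot\eta_j)s_j^*}{2\varphi(0)\delta^*(1-\omega)K}. \tag{27}$$
The error $e_i$ has two parts. The expansion contributes $O(N^{-0.8}\ln N)$ uniformly. The fluctuation of links within $\mathcal B$ is controlled by the operator norm $O(|\mathcal B|^{1/2})$ of that submatrix. Together they give
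$$\sum_{i\in\mathcal B}e_i^2=O(|\mathcal B|^2/N^2)=O(N^{-0.6}).$$

There are only two families $(z_i)$, one for $t=0$ and one for all $t\ge1$. Given the types and the stimulus, the variables in each family are independent and centered. By Hoeffding's inequality they are all $O(N^{-1/2}\ln N)$. For a given type and band, $N\operatorname{Var}z_i$ is bounded below and varies by $O(N^{-0.3})$. By the Berry–Esseen theorem, the distribution functions of these $z_i$ are within $O(N^{-0.3})$ of that of one centered Gaussian, with variance $O(1/N)$. It follows that
$$\frac1{2R}\sum_{i\in\mathcal B_k,\ \eta_i=\eta}\big[\operatorname{sign}(u_i+a+z_i)-\operatorname{sign}u_i\big]=2^{-n}a+O(N^{-0.6}), \tag{28}$$
uniformly for real $|a|\le\frac12N^{-0.3}$. Indeed, replacing the $z_i$ by the Gaussian changes the conditional mean by $O(N^{-0.6})$. By (23), that mean then equals $2^{-n}a+O(N^{-0.65}\ln N)$. The deviation from the mean is $O(N^{-0.65}\ln N)$ on a grid of spacing $1/N$, and monotonicity in $a$ covers the remaining values.

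Take $\zeta=N^{-8/15}$, which is larger than $N^{-0.6}$. By (28), only $O(N^{7/15})$ neurons in the band have $|u_i+\eta_i\cdot Y_k^t+z_i|\le\zeta$. By (25), the errors $e_i$ change only $O(N^{7/15})$ signs. Now apply (28) with $a=\eta\cdot Y_k^t$, multiply by $\eta$ and sum over types. This gives (26). The bound on $z_i$ gives the closeness to the wall state, and the claim is proved.

Define
$$\Gamma=\sqrt K\,(\bar\chi^0+\bar\chi/\epsilon).$$
Averaging the recursion (26) over $k$ and solving it gives $\bar Y^t$. The differences $Y_k^t-\bar Y^t$ grow by $O(N^{-1/2}\ln N)$ per step. Therefore
$$Y_k^t=\frac{(1+\epsilon)^t}{\sqrt K}\big(\Gamma+o(1)\big)+O\big((t+1)N^{-1/2}\ln N\big). \tag{29}$$
This is the $1/\sqrt K$ correction. All its $P$ components grow at the same rate.

*Step 2: the law of the correction.* Write
$$\Gamma=\sqrt K\sum_j\psi_j\,\eta_j\Big(\frac{s_j^0}\delta+\frac{y_j}\epsilon\Big),\qquad \psi_j=\frac1{2\varphi(0)bR}\sum_kQ(k\ell-x_j).$$
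Reflection symmetry gives $\sum\psi_jy_j=0$. As $N\to\infty$, we have $\sum\psi_j\to(1+\kappa)/(2\varphi(0))$ and $K\sum\psi_j^2\to\Sigma$. The number $\Sigma$ lies between positive constants independent of $\gamma$.

By the central limit theorem, $\Gamma$ converges in law to a Gaussian vector with uncorrelated, hence independent, components:
$$\Gamma_0\sim\mathcal N\Big(\frac{(1+\kappa)\beta}{2\varphi(0)\delta},\ \Sigma(\delta^{-2}-1)\Big),\qquad \Gamma_\mu\sim\mathcal N\big(0,\ \Sigma(\delta^{-2}+2\epsilon^{-1}+\epsilon^{-2})\big)\quad(\mu\ge1).$$
The rivals are favored by the factor $1/\epsilon$, because their frozen fluctuations push the walls at every step, while the stimulus acts only once.

Under this law, $|\Gamma_0|/I(\Gamma)$ has the order of $S/\Lambda$ in probability. It tends to zero in case (a) and to infinity in case (b). After relabelling the rivals and changing their signs, the gap condition of the Proposition fails with probability $O(n^2\Delta)$, which tends to zero with $\gamma$.

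We may therefore restrict $\Gamma$ to a compact set, depending on $\gamma$, on which the relevant case of the Proposition applies. The discarded probability vanishes as $N\to\infty$ and then $\gamma\to0$.

Stop (29) at the last time with $\rho|\Gamma|\le\frac12c_1N^{-0.3}$, where $\rho=(1+\epsilon)^t/\sqrt K$. Then $\rho\asymp N^{-0.3}$ and $t=O(\ln N)$. Apart from $O(\sqrt N\ln N)$ neurons, the next configuration is a wall state with
$$a_k=\rho\,\eta\cdot\Gamma+o(\rho). \tag{30}$$

*Step 3: the network follows the wall map.* Suppose that $s$ differs at no more than $C_1N^{2/3}$ neurons from a wall state $a$ in a small compact neighborhood of the admissible set. By (23) and summation by parts, $\bar h(\cdot,\eta;s)$ is within $O(N^{-1/3})$ of (7) in $C^1$. Its sign is therefore a wall state
$$a'=F(a)+O(N^{-1/3}). \tag{31}$$
The slopes at its zeros are bounded below independently of $C_1$, for large $N$. Apply (24) and (25) with $\zeta=N^{-1/3}$. The true next configuration differs from this wall state at $O(N^{2/3})$ neurons, with a constant independent of $C_1$. Choosing $C_1$ larger than that constant lets us iterate (31).

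Compare this sequence with the exact orbit from $\rho\,\eta\cdot\Gamma$. We have $F(0)=0$, and the derivative of $F$ at zero is $a_k\mapsto\Pi a_k+\epsilon\Pi\bar a$. Its Euclidean operator norm is $1+\epsilon$. As long as $\rho(1+\epsilon)^t$ is below a small constant, both sequences have norm $O(\rho(1+\epsilon)^t)$. Their distance $d_t$ then obeys
$$d_{t+1}\le\big[1+\epsilon+O(\rho(1+\epsilon)^t)\big]d_t+O(N^{-1/3}).$$
The corrections to the factor $1+\epsilon$ have a bounded sum. By (30), and since $N^{-1/3}=o(\rho)$, we get $d_t=o(\rho)(1+\epsilon)^t=o(1)$.

By the time bound in the Proposition, the number of remaining steps is bounded independently of $N$. Smoothness of $F$ keeps the distance $o(1)$ during these steps.

The overlaps of a wall state are $m_\mu=2\langle\eta^\mu\bar a\rangle/\ell+o(1)$. So at some time the network has
$$\pm m_\mu\ge1-\theta_\gamma,\qquad \theta_\gamma\to0\ \text{ as }\gamma\to0. \tag{32}$$
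The pattern $\mu$ is a rival in case (a) and the target in case (b).

*Step 4: the retrieved pattern is kept.* We use the standard Lyapunov function of parallel dynamics [13]. The form $H(s',s)=N^{-1}\sum_is_i'h_i(s)$ is symmetric, and $s^{t+1}$ maximizes $H(\cdot,s^t)$. Hence $H(s^{t+1},s^t)$ never decreases. By (24), uniformly in $s$ and $s'$,
$$H(s',s)=\frac1{NR}\sum_{i,j}\varphi(x_i-x_j)(\eta_i\cdot\eta_j)s_i's_j+\kappa\,m'\cdot m+o(1),$$
where $m$ and $m'$ are the overlap vectors of $s$ and $s'$.

Cut the ring into arcs of about $\sqrt N$ neurons. By (23) and Bessel's inequality, the average of $\eta_js_j$ over each arc has norm at most $1+o(1)$. So the first term above is at most $1+o(1)$, and $|m|\le1+o(1)$.

Taking $s_i'=\pm\eta_i^\mu$ gives $H(s',s)=\pm(1+\kappa)m_\mu+o(1)$. Consequently, at all times after (32),
$$m^{t+1}\cdot m^t\ge1-o(1).$$
Here and below $o(1)$ refers to the iterated limit and is uniform in $t$. Thus $|m^t|=1+o(1)$ and $|m^{t+1}-m^t|=o(1)$.

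It remains to see that $|m|=1+o(1)$ forces a single pattern, a weak form of the Friedgut–Kalai–Naor theorem [14]. Put $U=|\eta\cdot m|$. Then
$$|m|^2=\frac1N\sum_is_i\,\eta_i\cdot m\le\langle U\rangle+o(1),\qquad \langle U^2\rangle=|m|^2,$$
so $\langle(U-1)^2\rangle=o(1)$. Since $\langle U^6\rangle\le15|m|^6$, we get $\langle U^4\rangle=1+o(1)$. But
$$\langle U^4\rangle=3|m|^4-2\sum_\nu m_\nu^4 ,$$
and hence $\max_\nu|m_\nu|=1-o(1)$.

Each $m^t$ is therefore close to a signed coordinate vector. Consecutive $m^t$ are close to each other, so this vector remains the one in (32). ∎

## IV. CONCLUSIONS

For smooth Hebbian rings with $0<\omega<1/2$, in the limit $N\to\infty$ and then $\gamma\to0$, we have determined what the $1/\sqrt K$ corrections do to blocks. They destroy them, and they favor the patterns that were not stimulated. Under condition (4), noisy balanced blocks are converted into their own pattern above $P_c=4\ln(1/\gamma)\ln\ln(1/\gamma)$ and into another pattern below it. To leading order, this threshold does not depend on the profile, the randomness, the number of blocks or the noise level.

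The additional patterns help because they compete with each other inside the walls, while the target only translates the walls and takes no part in that competition.

The result concerns the limit $P/K\to0$, so it does not contradict the simulations of [3] at finite degree and positive load. We have not treated positive load or $\omega\ge1/2$, and we give no explicit rate relating $K$ to $\gamma$. The exactly flat profile is also not covered, since the coefficient $c(v)$ in (12) vanishes for it.

[1] J. Komlós and R. Paturi, J. Comput. Syst. Sci. **47**, 350 (1993).

[2] M. Löwe and F. Vermet, Bernoulli **21**, 1884 (2015).

[3] D. Dominguez, K. Koroutchev, E. Serrano and F.B. Rodríguez, *Structured Information in Metric Neural Networks*, arXiv:nlin/0507066 (2005).

[4] D. Dominguez, M. González, E. Serrano and F.B. Rodríguez, Phys. Rev. E **79**, 021909 (2009).

[5] A.J. Noest, Phys. Rev. Lett. **63**, 1739 (1989).

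[6] A. Bovier, V. Gayrard and P. Picco, Commun. Math. Phys. **186**, 323 (1997).

[7] N.S. Skantzos, C.F. Beckmann and A.C.C. Coolen, Advances in Neural Information Processing Systems **11** (1998).

[8] L.G. Morelli, G. Abramson and M.N. Kuperman, Eur. Phys. J. B **38**, 495 (2004).

[9] D. Boyer and O. Miramontes, *Interface Motion and Pinning in Small World Networks*, arXiv:cond-mat/0210352 (2002).

[10] S. Amari, Biol. Cybern. **27**, 77 (1977).

[11] H. Haken, *Synergetic Computers and Cognition* (Springer, Berlin, 1991).

[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, Cambridge, 2018), Corollary 4.4.8.

[13] E. Goles-Chacc, F. Fogelman-Soulié and D. Pellegrin, Discrete Appl. Math. **12**, 261 (1985).

[14] E. Friedgut, G. Kalai and A. Naor, Adv. Appl. Math. **29**, 427 (2002).
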